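# Universal Approximation by Transformer Neural Operators of Minimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Calvello, Kovachki, Levine and Stuart proved that transformer neural operators are universal approximators. Their theorem concerns a modified architecture, which has no layer normalization, uses nonlinear lifting and projection maps, and grows in width with the accuracy. We prove universality for the unmodified architecture at a fixed width. For operators from $\mathbb R^r$-valued to $\mathbb R^{r'}$-valued functions on a $d$-dimensional Lipschitz domain, $d+\max(r,r')$ channels suffice in all $C^s$ and $W^{s,p}$ norms with $p<\infty$, and no hidden layer needs to be wider. For scalar fields we assume a cylindrical domain, such as a box, or use one more channel. When $r'\le r$, the width $d+r$ is exactly optimal if the output space is smoother than the input space, and optimal to within one channel for every pair of spaces. We also prove fixed-width universality for the two patch-based architectures, for which universality was left open, and show that one of them is universal in $L^p$ but not in the supremum norm.

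## 1 Introduction

The transformer of Vaswani et al. (2017) alternates attention with pointwise feed-forward maps, and follows each by a skip connection and a layer normalization. Calvello et al. (2025) replaced the sums in attention by integrals over a domain $D\subset\mathbb R^d$. The resulting transformer neural operator (TNO) maps a function $u:D\to\mathbb R^r$ to a function $D\to\mathbb R^{r'}$, with parameters that do not depend on a discretization. It lifts $(u(x),x)$ linearly to a token in $\mathbb R^m$, applies encoder layers, and projects linearly. We call $m$ the width.

Theorems 22 and 23 of that paper give uniform approximation of continuous operators on compact subsets of $C^s$ and Sobolev spaces. They apply to a variant of the TNO in which the normalizations are removed and the lifting and projection are neural networks of unrestricted size, each receiving the position $x$. The width depends on the operator and on the accuracy, and Sobolev inputs must be uniformly bounded.

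We ask whether the TNO itself is universal, and at what width. The difficulty at small width is the lack of working memory. Layer normalization confines the tokens to a hyperplane, so at width $d+r$ a token cannot even retain both its position and its input value. We show that the distribution of the tokens can serve as the memory instead.

### 1.1 Literature Review

**Universality of Transformer Neural Operators.** The proof in Calvello et al. (2025) reduces attention to an average and applies the theorem of Lanthaler et al. (2023). Calvello et al. (2026) extend it to cross-attention, again without normalization. Shih et al. (2024) and Zappala and Bagherian (2024) give other universality results for operators. De Feo (2026) treats a fixed number of tokens, without normalization, and reaches operators through external encoders and decoders. Yan et al. (2026) obtain rates, with an embedding dimension that grows with the accuracy.

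**Fixed Embedding Dimension.** The closest result is due to Furuya et al. (2025), who approximate continuous functions of a token and a token distribution. For tokens $(u(x),x)$, their theorem gives embedding dimension $d+r+3r'$ in the supremum norm, without normalization and with feed-forward networks of unrestricted size. Furuya et al. (2026a) develop this viewpoint for graph measures, including operators on negative-order Sobolev spaces, and Furuya et al. (2026b) treat causal attention. Like Furuya et al. (2025), we use the injectivity of a Laplace transform computed by attention.

**Narrow Networks and Control.** Small and minimal widths for finite-dimensional networks are studied by Kidger and Lyons (2020), Park et al. (2021) and Cai (2023). Yu et al. (2021) study narrow operator networks acting on sampled inputs. The use of Lie brackets to prove universality of deep networks is taken from control theory; see Cuchiero et al. (2020) and Agrachev and Sarychev (2022). For transformers, Agrachev and Letrouit (2024) consider finitely many tokens, and Geshkovski et al. (2024) interpolate finitely many measures. Our last layer starts from the known fact that attention is affine on Gaussian token distributions (Castin et al., 2025).

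**This Work.** We steer a compact family of continua of tokens in $C^k$ norms, with no auxiliary channel. This brings the upper bound on the width down to a matching lower bound.

### 1.2 Contributions and Outline

1. The unmodified TNO is universal at width $d+\max(r,r')$, with no boundedness assumption on Sobolev inputs. In the scalar case this width is obtained on cylinders. See Theorem 4.
2. Lower bounds show that this width is optimal when $r'\le r$, in the sense of Corollary 6. See Theorem 5.
3. The two patch-based architectures are universal at fixed width, in the norms specified in Theorem 8. This addresses the fourth problem in the conclusions of Calvello et al. (2025).

Section 2 defines the architectures. Section 3 contains contributions 1 and 2, and Section 4 contains contribution 3. Section 5 lists what remains open. The proofs are in Appendices A, B and C.

### 1.3 Notation

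Throughout, $D\subset\mathbb R^d$ is a bounded Lipschitz domain, and we write $x=(x_1,x')$. We call $D$ a *cylinder* if $D=I\times D'$ for an interval $I$; intervals and boxes are cylinders. For integers $s,s'\ge0$, the input and output spaces are

$$\mathcal U=C^s(\bar D;\mathbb R^r)\ \text{ or }\ W^{s,p}(D;\mathbb R^r),\qquad \mathcal Z=C^{s'}(\bar D;\mathbb R^{r'})\ \text{ or }\ W^{s',p'}(D;\mathbb R^{r'}),$$

with $1\le p\le\infty$ and $1\le p'<\infty$. The activation $f\in C^\infty(\mathbb R)$ is not a polynomial. We write $e_j$ for coordinate vectors, $\mathbf 1$ for the vector of ones in $\mathbb R^m$, and $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$. Vectors are padded with zeros when needed. The *law* of a function on $D$ is the image under it of the uniform probability measure.

## 2 Transformer Neural Operators

We recall the three architectures of Calvello et al. (2025, Section 4). Continuum attention and layer normalization are

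$$\mathsf A(v)(x)=\frac{\int_D e^{\langle Qv(x),Kv(y)\rangle}Vv(y)\,dy}{\int_D e^{\langle Qv(x),Kv(y)\rangle}\,dy},\qquad \mathsf{LN}(y)=\gamma\odot\frac{\Pi y}{\sqrt{|\Pi y|^2/m+\epsilon_0}}+\beta .$$

The constant $\epsilon_0>0$ is fixed, and each normalization has its own parameters $\gamma,\beta\in\mathbb R^m$. Multi-head attention $\mathsf A_{\rm MH}$ concatenates $H$ heads, each with $Q,K,V\in\mathbb R^{(m/H)\times m}$, and applies an $m\times m$ matrix.

**Definition 1 (TNO).** A TNO of width $m$ lifts $u$ to $v(x)=W_{\rm in}(u(x),x)\in\mathbb R^m$, applies one or more layers

$$v\mapsto\mathsf{LN}\big(W_1v+\mathsf A_{\rm MH}(v)\big),\qquad v\mapsto\mathsf{LN}\big(W_2v+W_3f(W_4v+b_1)+b_2\big),$$

and returns $W_{\rm out}v$. Here $W_{\rm in}$ and $W_{\rm out}$ are matrices, and $W_1,\dots,W_4\in\mathbb R^{m\times m}$ depend on the layer. We call $W_1,W_2$ the skip matrices.

For the patched architectures, $D$ is a box, divided by a regular grid into congruent boxes $D_1,\dots,D_P$. We identify each with one reference torus by translation, and write $v_i$ for the restriction of $v$ to $D_i$. A *Fourier multiplier* multiplies finitely many Fourier coefficients by matrices, the same on every patch, and discards the other coefficients.

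**Definition 2 (Patched architectures).** In Definition 1, replace attention by

$$\mathsf A_{\mathsf P}(v)_i=\frac{\sum_{j=1}^P \exp\big(\langle\mathsf Qv_i,\mathsf Kv_j\rangle_{L^2}\big)\,\mathsf Vv_j}{\sum_{j=1}^P \exp\big(\langle\mathsf Qv_i,\mathsf Kv_j\rangle_{L^2}\big)}.$$

In the Fourier attention neural operator (FANO), $\mathsf Q,\mathsf K,\mathsf V$ are Fourier multipliers. In the vision transformer neural operator (ViTNO), they are matrices, and the lifting is a Fourier multiplier applied to $(u(x),x)$. We do not use the optional final smoothing layer.

## 3 Universal Approximation by Transformer Neural Operators

We first give sufficient widths, then necessary widths, and then compare the two.

**Definition 3.** The width $m$ is *universal* for $(\mathcal U,\mathcal Z)$ if, for every compact $\mathcal K\subset\mathcal U$, every continuous $\mathsf G^\dagger:\mathcal K\to\mathcal Z$ and every $\varepsilon>0$, some TNO $\mathsf G$ of width $m$ maps $\mathcal K$ into $\mathcal Z$ and satisfies

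$$\sup_{u\in\mathcal K}\|\mathsf G^\dagger(u)-\mathsf G(u)\|_{\mathcal Z}\le\varepsilon .$$

We write $m^*$ for the least universal width.

**Theorem 4.**

*(i) Let $m\ge d+\max(r,r')$. If $m=d+1$, assume that $D$ is a cylinder. Then $m$ is universal for every pair $(\mathcal U,\mathcal Z)$.*

*(ii) If $\mathcal Z=L^{p'}(D;\mathbb R^{r'})$, then every $m\ge\max(d+r,r'+1)$ is universal, for every $D$.*

*One head suffices, except that we use two when $m=2$. All skip matrices can be taken to be the identity, apart from $W_1$ in the first layer. That matrix can also be the identity if $r=1$, or if $\mathcal U=C^s$ with $s\ge s'$.*

*Proof.* See Appendix A. ∎

The construction has three steps. The first layer stores a Laplace transform of $u$ in small displacements of the tokens. Commutators of pointwise maps and averages then allow the tokens in one region to control the motion of the tokens in another; using this twice reaches every token. Finally, if the tokens have too few coordinates to hold both position and output, the output is stored as a deviation of their moments from Gaussian moments. In the last layer, the Gaussian part of attention cancels against the skip connection and leaves this deviation.

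**Theorem 5.** *If $m$ is universal for $(\mathcal U,\mathcal Z)$, then $m\ge\max(d+r-1,\,r'+1)$. If $s'>s$, then also $m\ge d+r$.*

*Proof.* See Appendix B. ∎

The two theorems combine as follows.

**Corollary 6.**

*(a) Let $r'\le r$, and let $D$ be a cylinder if $r=1$. Then $m^*=d+r$ whenever $s'>s$, and $m^*\in\{d+r-1,d+r\}$ for all $s,s'$. In particular, $d+r$ is the least width that is universal for all pairs $(\mathcal U,\mathcal Z)$.*

*(b) If $d=1$ and $r\le r'$, then $m^*=r'+1$ for every pair $(\mathcal U,\mathcal Z)$.*

*(c) If $\mathcal Z=L^{p'}$, then $\max(d+r-1,r'+1)\le m^*\le\max(d+r,r'+1)$ for all $d,r,r'$.*

**Remark 7.** For scalar operators $L^\infty\to H^1$ on the unit square, the class containing the Darcy flow operator, three channels are universal and two are not. The lower bounds $d+r-1$ and $d+r$ also hold without normalization, with feed-forward networks of any size, and with any number and size of heads. The price of fixed width is that the depth and the size of the weights depend on the accuracy.

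## 4 Universal Approximation by Patched Architectures

Patched architectures may produce jumps between patches, so derivatives are measured on each patch separately.

**Theorem 8.** *Let $D$ be a box divided into $P$ patches. Let $\mathcal K\subset\mathcal U$ be compact, $\mathsf G^\dagger:\mathcal K\to\mathcal Z$ continuous, and $\varepsilon>0$.*

*(i) If $m\ge d+\max(r,r')+1$, some single-head FANO of width $m$ approximates $\mathsf G^\dagger$ within $\varepsilon$ in the norm of $\mathcal Z$ on every patch, uniformly on $\mathcal K$.*

*(ii) If $P\ge2$, $\mathcal Z=L^{p'}$ and $m\ge d+\max(r,r')+2$, some single-head ViTNO of width $m$ approximates $\mathsf G^\dagger$ within $\varepsilon$, uniformly on $\mathcal K$.*

*(iii) Let $\ell$ be the side length of a patch in the first direction. Every ViTNO $\mathsf G$, of any width and depth, satisfies $\|\mathsf G(u)_1-x_1\|_{L^\infty}\ge\ell/2$ for every $u$. Hence the ViTNO is not universal in the supremum norm.*

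*Proof.* See Appendix C. ∎

## 5 Conclusions

Layer normalization, linear lifting and square feed-forward matrices do not obstruct universality. When $r'\le r$, and on cylinders in the scalar case, the lifting need not increase the dimension of $(u(x),x)$ at all. The following questions remain open.

1. For $s'\le s$, the bounds in Corollary 6(a) differ by one channel.
2. For $r'>r$ and $d\ge2$, the bounds in norms stronger than $L^{p'}$ differ by up to $d-1$ channels.
3. For scalar fields on a domain that is not a cylinder, we obtain width $d+1$ in $L^{p'}$ and width $d+2$ in the other norms. We do not know whether the extra channel is needed.
4. Our proofs give no bounds on the depth or on the size of the weights.

## Appendix A. Proof of the Universal Approximation Theorem

In this appendix $m\ge d+r$, $n=m-1$, $k=s'$ and $\mathcal X=C^k(\bar D;\mathbb R^n)$. We take $H=1$, except that $H=2$ when $m=2$. In both cases $m/H\ge n\ge d$.

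A *family* is a continuous map defined on $\mathcal K$. A *polynomial family* takes values in a finite-dimensional space of polynomials. Polynomials are dense in $\mathcal Z$, so a partition of unity on $\mathcal K$ shows that $\mathsf G^\dagger$ is a uniform limit of polynomial families. It therefore suffices to approximate a polynomial family $u\mapsto g_u$. For part (i) we do so in $C^k$, whose norm dominates that of $\mathcal Z$.

### A.1 Reachable Families

Fix a linear isometry $\iota:\mathbb R^n\to\mathbf 1^\perp$. An *encoder* is a lifting followed by layers, with skip matrices as in Theorem 4, whose last normalization has $\beta=0$ and $\gamma\in\mathbb R\mathbf 1$. Its output lies in $\mathbf 1^\perp$.

A family $v:\mathcal K\to\mathcal X$ is *reachable* if $\iota v$ is a limit of encoder outputs in $C^k$, uniformly on $\mathcal K$. Uniform limits of reachable families are reachable. If $v$ is reachable and $W\in\mathbb R^{r'\times n}$, then $Wv$ is a uniform limit of TNO outputs.

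An *affine attention map* $\mathsf B:\mathcal X\to\mathcal X$ is a sum of $H$ heads with affine queries and keys $\mathbb R^n\to\mathbb R^{m/H}$ and affine values $\mathbb R^n\to\mathbb R^n$.

**Lemma 9.** *The following maps preserve reachability:*

*(a) $v\mapsto v+c\,f(\langle a,v\rangle+b)+c'$, for $a,c,c'\in\mathbb R^n$ and $b\in\mathbb R$;*

*(b) $v\mapsto v+\mathsf B(v)$, for every affine attention map $\mathsf B$;*

*(c) $v\mapsto S_0v+\mathsf B(v)$, for every such $\mathsf B$ and one fixed matrix $S_0$ of rank $n-1$.*

*Proof.* Let $\Gamma=I$ in cases (a) and (b). In case (c), let $\Gamma$ be an invertible diagonal matrix with $\operatorname{tr}\Gamma^{-1}=0$. Define $S$ by $\Pi\Gamma\iota=\iota S$. In the first two cases $S=I$. In the third, $\ker\Pi\Gamma$ is spanned by $\Gamma^{-1}\mathbf 1\in\mathbf 1^\perp$, so $S=:S_0$ has rank $n-1$.

Choose $\beta_0\notin\Gamma(\mathbf 1^\perp)$ and $\tau>0$. By changing its last normalization, an encoder with output $\iota v$ can be made to output $y=\tau(\Gamma\iota v+\beta_0)$. Every affine function of $v$ is a linear function of $y$. We append a layer with identity skip matrices whose attention outputs $\tau\iota\mathsf B(v)-\tau\Pi\beta_0$.

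A normalization with $\gamma=\sqrt{\epsilon_0}\,\mathbf 1$ and $\beta=0$ sends any vector with projection $\tau\iota z$ to $\tau\iota N_\tau(z)$, where

$$N_\tau(z)=z\,\big(1+\tau^2|z|^2/(m\epsilon_0)\big)^{-1/2}.$$

Use it at both places in the new layer, use one feed-forward neuron to implement a map $\Phi$ of type (a), and divide the last $\gamma$ by $\tau$. The new encoder outputs $\iota N_\tau\circ\Phi\circ N_\tau(Sv+\mathsf B(v))$.

As $\tau\to0$, $N_\tau$ tends to the identity, locally uniformly with all derivatives. The maps (a)–(c) are uniformly continuous on bounded subsets of $\mathcal X$, and the claim follows. ∎

For a bounded open set $E$, define

$$\mathsf L_Eu(\xi)=\frac{\int_Ee^{\langle\xi,y\rangle}u(y)\,dy}{\int_Ee^{\langle\xi,y\rangle}\,dy},\qquad\mathsf L=\mathsf L_D .$$

This map is bounded from $L^1(E)$ into every $C^j$ space on a compact box. It has two further properties.

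**(L1)** The restriction of $\mathsf L_Eu$ to a nonempty open set determines $u$. Indeed, the numerator is analytic and determines all moments of $u$.

**(L2)** The image of $C_c^\infty(E)$ is dense among smooth functions, for locally uniform convergence of all derivatives. Indeed, mollified derivatives of a Dirac mass at $y_0\in E$ produce, in the limit, any polynomial multiplied by the positive function $e^{\langle\xi,y_0\rangle}/\int_Ee^{\langle\xi,y\rangle}dy$.

For a function $h=(a,w)$ with values in $\mathbb R\times\mathbb R^{n-d}=\mathbb R^{m-d}$, put

$$\operatorname{gr}(h)(x)=\big(x+a(x)e_1,\;w(x)\big)\in\mathbb R^d\times\mathbb R^{n-d}.$$

**Lemma 10.** *For every $\eta>0$, the family $u\mapsto\operatorname{gr}(\eta\mathsf Lu)$ is reachable.*

*Proof.* For $\tau,\sigma>0$ use the injective lifting

$$(u,x)\mapsto\tau\iota(x,0)+\sigma\big(u_1\mathbf 1+\iota(0,u_2,\dots,u_r)\big),$$

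where the last $0$ belongs to $\mathbb R^d$. Both $x$ and $u(x)$ are linear functions of the token. A head with score $\langle x,y\rangle$ and value linear in $u(y)$ can therefore output $\tau\iota\big(\operatorname{gr}(\eta\mathsf Lu)(x)-(x,0)\big)$. This is well defined for all $u\in L^1$.

Choose $W_1$ to keep the first summand of the lifting and annihilate the second. Finish the layer as in Lemma 9, with zero feed-forward map, and let $\tau\to0$.

If $r=1$, then $\Pi$ annihilates the second summand, so $W_1=I$ is allowed. If $\mathcal K$ is bounded in $C^k$, we may take $W_1=I$ and let $\sigma/\tau\to0$. ∎

### A.2 Steering Tokens by Their Law

For smooth $\phi:\mathbb R^n\to\mathbb R$ write

$$\langle\phi\rangle(v)=\int_D\phi(v(x))\,\omega(x)\,dx,\qquad\omega=1/|D|.$$

A smooth vector field $Z$ on $\mathbb R^n$ is identified with the field $v\mapsto Z\circ v$ on $\mathcal X$. Let $M=\langle z_1\rangle e_1$, where $z_1$ is the first coordinate function on $\mathbb R^n$. Let $\mathcal N$ consist of all finite compositions of the maps in Lemma 9(a) and the maps $v\mapsto v+tM(v)$, $t\in\mathbb R$. Its elements preserve reachability.

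Call a vector field on $\mathcal X$ *regular* if it is smooth and it and all its derivatives are bounded on bounded sets. If $F$ is a polynomial in finitely many functionals $\langle\phi_i\rangle$ and $Z$ is smooth, then $FZ$ is regular. Let $\mathfrak g$ be the set of regular fields $Y$ such that, for every bounded $\mathcal B\subset\mathcal X$,

$$\inf_{\Phi\in\mathcal N}\ \sup_{v\in\mathcal B}\|\Phi(v)-v-tY(v)\|_{\mathcal X}=o(|t|)\qquad(t\to0).$$

We use the bracket $[Y,Z]=DZ\,Y-DY\,Z$.

**Lemma 11.** *If $Y\in\mathfrak g$ and its trajectories from $\mathcal B$ remain in a bounded set up to time $T$, then its flow $e^{TY}$ is a uniform limit on $\mathcal B$ of elements of $\mathcal N$. Moreover, $\mathfrak g$ is a Lie algebra containing $M$ and all smooth vector fields on $\mathbb R^n$.*

*Proof.* Choose $\Phi_N\in\mathcal N$ equal to $v+(T/N)Y(v)+o(1/N)$ on a ball containing the unit neighborhood of the trajectories. Since $Y$ is Lipschitz there, the discrete Grönwall inequality gives $\Phi_N^N\to e^{TY}$ uniformly on $\mathcal B$.

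Composition shows that $\mathfrak g$ is a vector space. It is closed under brackets by the first assertion and the expansion

$$e^{-\sqrt tZ}e^{-\sqrt tY}e^{\sqrt tZ}e^{\sqrt tY}(v)=v+t[Y,Z](v)+O(t^{3/2}),\qquad t\downarrow0,$$

which is uniform on bounded sets. Exchanging $Y$ and $Z$ handles negative $t$.

By definition, $\mathfrak g$ contains $M$ and the fields $c\,f(\langle a,z\rangle+b)$. It also contains every regular field that is a limit of its elements, uniformly on bounded sets. For smooth nonpolynomial $f$, the span of the functions $f(\langle a,z\rangle+b)$ approximates every smooth function, with its derivatives up to order $k$, uniformly on compact sets (Pinkus, 1999, Theorem 4.1). This gives all smooth fields on $\mathbb R^n$. ∎

**Lemma 12.** *Let $\phi_1,\dots,\phi_N\in C_c^\infty(\mathbb R^n)$, and let $U$ be the complement of the union of their supports. Then $FZ\in\mathfrak g$ for every polynomial $F$ in $\langle\phi_1\rangle,\dots,\langle\phi_N\rangle$ and every $Z\in C_c^\infty(U;\mathbb R^n)$.*

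*Proof.* For functionals $F,G$ and fields $Y,Z$ on $\mathbb R^n$,

$$[FY,GZ]=FG\,[Y,Z]+F\,(YG)\,Z-G\,(ZF)\,Y,\qquad Y\langle\phi\rangle=\langle Y\cdot\nabla\phi\rangle. \tag{1}$$

Let $\phi$ be one of the $\phi_i$, and let $Y\in C_c^\infty(U;\mathbb R^n)$. Then $[Y,M]=-\langle z_1\rangle\partial_1Y+\langle Y_1\rangle e_1$. Since $\phi$ and $Y$ have disjoint supports,

$$R(Y):=-[\phi e_1,[Y,M]]=\langle\phi\rangle\,\partial_1Y+\langle Y_1\rangle\,(\partial_1\phi)e_1\ \in\mathfrak g .$$

Choose $Z\in C_c^\infty(U;\mathbb R^n)$ equal to $z_1e_1$ near the support of $Y$. By (1),

$$[Y,R(Z)]=-\langle\phi\rangle\,\partial_1Y+\langle Y_1\rangle\,(\partial_1\phi)e_1 .$$

Subtracting the two identities gives $\langle\phi\rangle\partial_1Y\in\mathfrak g$.

We now induct on the degree of a monomial $F$, starting with $F=1$. Suppose that $FZ\in\mathfrak g$ for all $Z\in C_c^\infty(U;\mathbb R^n)$. Fields supported in $U$ annihilate every $\langle\phi_i\rangle$, so

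$$\langle\phi\rangle F\,[\partial_1Y,Z]=[\langle\phi\rangle\partial_1Y,\,FZ]\in\mathfrak g .$$

It remains to see that the brackets $[\partial_1Y,Z]$ span $C_c^\infty(U;\mathbb R^n)$. For $b\in C_c^\infty(U)$ we have the classical identity

$$2b\,e_j=[e_j,z_jb\,e_j]-[z_je_j,b\,e_j].$$

Near the support of $b$, each of $e_j$ and $z_je_j$ equals $\partial_1Y$ for a cut-off primitive $Y\in C_c^\infty(U;\mathbb R^n)$. This completes the induction. ∎

Call $(Z_{t,u})$, for $t\in[0,1]$ and $u\in\mathcal K$, a *control* if the $Z_{t,u}$ are smooth vector fields on $\mathbb R^n$, supported in a common compact set, and continuous in $(t,u)$ in the $C^{k+1}$ norm. We write $\Theta_u$ for the time-one map.

**Lemma 13.** *Let $v$ be reachable and let $\Omega\subset\mathbb R^n$ be open. Let $(Z_{t,u})$ be a control that vanishes on $\Omega$. Suppose that $Z_{t,u}=Z_{t,u'}$ for all $t$ whenever the laws of $v_u$ and $v_{u'}$ agree on $\Omega$. Then $u\mapsto\Theta_u\circ v_u$ is reachable.*

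*Proof.* The set of fields $Z_{t,u}$ is compact in $C^{k+1}$. Choose a fine finite net $Z_1,\dots,Z_N$ in this set, with a subordinate continuous partition of unity $\theta_j$. Then $Z_{t,u}$ is uniformly close to $\sum_j\theta_j(Z_{t,u})Z_j$. Divide $[0,1]$ into short intervals and freeze $t$ on each.

For fixed $t$, the continuous function $u\mapsto\theta_j(Z_{t,u})$ depends only on the numbers $\langle\phi\rangle(v_u)$ with $\phi\in C_c^\infty(\Omega)$. By the Stone–Weierstrass theorem on the corresponding quotient of $\mathcal K$, it is a uniform limit of polynomials in these numbers. Hence, on the $i$-th time interval, $Z_{t,u}$ is uniformly close in $C^{k+1}$ to $\sum_jF_{ij}(v_u)Z_j$, where the $F_{ij}$ are such polynomials.

By Lemma 12, $Y_i=\sum_jF_{ij}Z_j$ belongs to $\mathfrak g$. Its flow conserves $\langle\phi\rangle$ for every $\phi\in C_c^\infty(\Omega)$. Along each trajectory it therefore acts by composition with the flow of one compactly supported field on $\mathbb R^n$. In particular, trajectories from bounded sets stay bounded for finite times. By Lemma 11, the successive flows of the $Y_i$ preserve reachability.

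Throughout these flows the coefficients keep their initial values $F_{ij}(v_u)$. Continuous dependence of flows on their fields shows that the resulting families converge to $\Theta_u\circ v_u$ in $C^k$, uniformly in $u$. ∎

Take $\Omega=\emptyset$ and cut off outside a large ball. We find that every fixed diffeomorphism smoothly isotopic to the identity preserves reachability. This includes all affine maps of positive determinant.

Every matrix $S$ of rank $n-1$ can be written as $G_1S_0G_2$ with $\det G_1,\det G_2>0$, since the signs can be adjusted on the kernel and cokernel. Thus Lemma 9(c) gives:

$$v\mapsto Sv+\mathsf B(v)\ \text{ preserves reachability whenever }\operatorname{rank}S=n-1. \tag{2}$$

Fix an open box $B\supset\bar D$, and let $I_D$ be the projection of $D$ onto the first axis.

**Lemma 14.** *Let $h=(a,w)$ and $\tilde h=(\tilde a,\tilde w)$ be $C^1$ on $\bar B$, with $\partial_1a>-1$ and $\partial_1\tilde a>-1$. Let $\Omega$ be $\{z_1<c\}$ or $\{z_1>c\}$. If the laws of $\operatorname{gr}(h)$ and $\operatorname{gr}(\tilde h)$ agree on $\Omega$, then $h(x)=\tilde h(x)$ at every $x\in D$ that both maps send into $\Omega$.*

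*Proof.* By symmetry take $\Omega=\{z_1<c\}$. The functions $T=x_1+a$ and $\tilde T=x_1+\tilde a$ are strictly increasing in $x_1$.

Suppose that $T(x)<t<\tilde T(x)<c$. There are $\rho>0$ and a neighborhood $U$ of $x'$ such that $[x_1,x_1+\rho]\times U\subset D$ and

$$T(x_1+\rho,y')<t<\tilde T(x_1,y')\qquad(y'\in U).$$

Among points $y\in D$ with $y'\in U$, the set $\{T<t\}$ contains $\{y_1<x_1+\rho\}$, while $\{\tilde T<t\}$ is contained in $\{y_1<x_1\}$. The two laws then give different masses to $\{z_1<t,\ (z_2,\dots,z_d)\in U\}\subset\Omega$, a contradiction. Exchanging $T$ and $\tilde T$ shows that $a=\tilde a$ on the open set of points under consideration.

Near such a point $x$, the injective maps $(T,x')$ and $(\tilde T,x')$ coincide. Test both laws against $\phi(z_1,\dots,z_d)z_j$ for $j>d$, with $\phi$ supported near $(T(x),x')$. This gives $w(x)=\tilde w(x)$. ∎

**Proposition 15.**

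*(a) Let $c\in I_D$. For every control vanishing on $\{z_1<c\}$, the family $u\mapsto\Theta_u(\cdot,0)$ is reachable.*

*(b) There is $c_D>0$ such that $\operatorname{gr}(h)$ is reachable for every family $h=(a,w):\mathcal K\to C^{k+1}(\bar B;\mathbb R^{m-d})$ with $\sup_u\|a_u\|_{C^1}<c_D$.*

*Proof.* (a) For small $\eta$, Lemma 14 applies to the functions $\eta\mathsf Lu$, and all the maps $\operatorname{gr}(\eta\mathsf Lu)$ send one fixed nonempty open subset of $D$ into $\{z_1<c\}$. By (L1), the law on this half-space determines $u$. Lemmas 10 and 13 show that $\Theta_u\circ\operatorname{gr}(\eta\mathsf Lu)$ is reachable. Let $\eta\to0$.

(b) By approximation, assume that $h$ is a polynomial family. Fix $c_1<c_2<c_3<c_4$ in $I_D$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,c_1]$ and to $1$ on $[c_2,\infty)$. Let $\zeta\in C_c^\infty(B;[0,1])$ equal $1$ on $\bar D$. For $\theta=t\chi$ or $\theta=\chi+t(1-\chi)$, with $0\le t\le1$, put

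$$\Theta_u^\theta(x,y)=(x,y)+\theta(x_1)\zeta(x)\big(a_u(x)e_1,\;w_u(x)\big),\qquad(x,y)\in\mathbb R^d\times\mathbb R^{n-d}.$$

Choose $c_D<\min(c_3-c_2,c_4-c_3)$ so small that $|\partial_1(\theta\zeta a_u)|\le1/2$. These maps are then diffeomorphisms. The velocity fields of the two isotopies become controls after a cut-off for large $|y|$, which does not affect the trajectories starting in $\bar D\times\{0\}$.

The first control vanishes on $\{z_1<c_1\}$. By (a), $\operatorname{gr}(\chi h)$ is reachable.

The second control vanishes on $\Omega=\{z_1>c_3\}$ and depends on $u$ only through the polynomial $h_u$. By Lemma 14, the law of $\operatorname{gr}(\chi h_u)$ on $\Omega$ determines $h_u$ on $D\cap\{x_1>c_4\}$, and hence everywhere. Lemma 13 now gives $\operatorname{gr}(h)$. ∎

### A.3 Reading the Output from Moments

For a compactly supported probability measure $\nu$, let $\mathbb E_\xi$ denote expectation under the probability measure proportional to $e^{\langle\xi,t\rangle}\nu(dt)$. Let $\mathrm{He}_\alpha$ be the monic Hermite polynomials of the standard Gaussian.

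**Lemma 16.** *Let $J\ge1$. In every dimension there is a finitely supported probability measure whose moments agree with those of the standard Gaussian through order $2J+2$. In dimension one there is also such a measure with a smooth, strictly positive density on a compact interval. For either measure,*

$$\mathbb E_\xi\mathrm{He}_\alpha=\xi^\alpha+O\big(|\xi|^{2J+3-|\alpha|}\big),\qquad|\alpha|\le J. \tag{3}$$

*Proof.* Tensor products of Gauss–Hermite quadrature rules give the first measure.

For the second, restrict the Gaussian density to $[-R,R]$ and add $\chi p_R$. Here $\chi\ge0$ is a fixed nonzero bump function, and $p_R$ is the polynomial of degree at most $2J+2$ that restores the moments of orders $0,\dots,2J+2$. The linear system for $p_R$ has a fixed positive definite Gram matrix, and its right side tends to zero as $R\to\infty$. So $p_R\to0$, and the density is positive for large $R$.

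For the Gaussian, the integral of $\mathrm{He}_\alpha(t)e^{\langle\xi,t\rangle}$ is $\xi^\alpha e^{|\xi|^2/2}$. Its Taylor coefficients through order $2J+2-|\alpha|$ involve only the matched moments. Dividing by the case $\alpha=0$ gives (3). ∎

Below, $\lambda\downarrow0$ and $\delta=\lambda^{J+1}$. Error terms are measured in $C^k(\bar D)$, uniformly in $u$, and we omit the subscript $u$. The remainders in (3) are analytic. After the substitution $\xi=\lambda x$, they therefore have the stated order in $\lambda$ together with all their derivatives in $x$.

*Proof of Theorem 4(i).* We distinguish four cases.

**Case 1: $m\ge d+r'+1$.** By Proposition 15(b), the family $(x,g(x))$ is reachable. Project onto $g$.

**Case 2: $m=d+r'$ and $r'\ge2$.** There are $r'-1$ channels besides the position, so one channel must produce both $g_1$ and $g_2$.

Let $\Psi$ be a polynomial family with $\partial_1\Psi=g_1$, and let $J\ge1$ bound the degrees of $\Psi$ and $g_2$. Take $\nu=\sum_i\pi_i\delta_{t^{(i)}}$ on $\mathbb R^d$ from Lemma 16, with distinct atoms and $\pi_i>0$. For a polynomial $q=\sum_\alpha q_\alpha x^\alpha$ of degree at most $J$, put $q^\lambda=\sum_\alpha q_\alpha\lambda^{J-|\alpha|}\mathrm{He}_\alpha$. Its coefficients stay bounded as $\lambda\to0$, and (3) gives

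$$\mathbb E_{\lambda x}q^\lambda=\lambda^Jq(x)+O(\lambda^{J+1}) \tag{4}$$

with all derivatives in $x$.

Choose an invertible affine map $t(\cdot)$ of $\mathbb R^d$ such that $t^{(i)}=t(y^{(i)})$ for points $y^{(i)}\in D$. For $\sigma>0$ define

$$a_i=g_2^\lambda(t^{(i)}),\qquad\rho_i^d=\pi_i\exp\big(\delta\Psi^\lambda(t^{(i)})-a_i\big),\qquad w_0(y)=\log\sum_i\exp\Big(a_i-\frac{|y-y^{(i)}|^2}{2\sigma^2\rho_i^2}\Big).$$

By Proposition 15(b), the family $(x,w_0,g_3,\dots,g_{r'})$ is reachable. Apply a head with score $w_0(y)+\langle\lambda x,t(y)\rangle$ and with the two values $t_1(y)$ and $w_0(y)+d/2$.

Let $\sigma\to0$ with $\lambda$ fixed. On a small fixed ball about $y^{(i)}$, the $i$-th summand of $e^{w_0}$ dominates the others exponentially. Outside these balls, $e^{w_0}$ and $w_0e^{w_0}$ are exponentially small. After division by $(2\pi\sigma^2)^{d/2}$, the $i$-th Gaussian bump has mass $e^{a_i}\rho_i^d=\pi_ie^{\delta\Psi^\lambda(t^{(i)})}$, and the mean of its logarithm is $a_i-d/2$. The two outputs of the head therefore converge in $C^k$, uniformly in $u$, to

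$$A_1=\frac{\mathbb E_{\lambda x}[t_1e^{\delta\Psi^\lambda}]}{\mathbb E_{\lambda x}[e^{\delta\Psi^\lambda}]},\qquad A_2=\frac{\mathbb E_{\lambda x}[g_2^\lambda e^{\delta\Psi^\lambda}]}{\mathbb E_{\lambda x}[e^{\delta\Psi^\lambda}]}.$$

The covariance of $t_1$ and $\Psi^\lambda$ under $\mathbb E_\xi$ is $\partial_{\xi_1}\mathbb E_\xi\Psi^\lambda$. Expanding in $\delta$ and using (3) and (4), we obtain

$$A_1=\mathbb E_{\lambda x}t_1+\delta\lambda^{-1}\partial_{x_1}\mathbb E_{\lambda x}\Psi^\lambda+O(\delta^2)=\lambda x_1+\lambda^{2J}g_1+O(\lambda^{2J+1}),$$

$$A_2=\lambda^Jg_2+O(\lambda^{J+1}).$$

Use (2), with $S$ the projection that erases the coordinate $w_0$. It allows us to replace $x_1$ by $x_1-A_1/\lambda$ and $w_0$ by $A_2$, keeping the other coordinates. Multiply these two coordinates by $-\lambda^{1-2J}$ and $\lambda^{-J}$ in the output matrix. The output is $g+O(\lambda)$.

**Case 3: $m=d+1$, $d\ge2$ and $D=I\times D'$.** Now $r=r'=1$ and $n=d$. Write

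$$g(x)=\sum_{j=0}^Jx_2^j\,G_j(x_1,x_3,\dots,x_d),\qquad J\ge1.$$

Take the one-dimensional measure $\nu$ with positive density from Lemma 16. Let $\varphi$ be the increasing map that transports the uniform measure on $I$ to $\nu$. It is smooth with positive derivative on $\bar I$, and we extend it to a diffeomorphism of $\mathbb R$.

By (L2), applied to a basis of the finite-dimensional space involved, there are families $c_j$ with values in a finite-dimensional subspace of $C_c^\infty(D')$ such that

$$\tilde g(x)=\sum_jx_2^j\,(\mathsf L_{D'}c_j)\big(\varphi(x_1),x_3,\dots,x_d\big)$$

is as close to $g$ in $C^k$ as we wish. Put

$$b(t,y')=\sum_j\frac{\lambda^{J-j}}{j+1}\mathrm{He}_j(t)\,c_j(y'),\qquad z(y)=\big(\varphi(y_1)+\delta\,b(\varphi(y_1),y'),\;y'\big).$$

For small $\lambda$ the family $z$ is reachable. Indeed, Proposition 15(b) applies to $a=\varphi^{-1}(z_1)-y_1$, which is $O(\delta)$ in $C^1(\bar B)$, and we may then apply $\varphi$ to the first coordinate.

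Let $\psi(\xi)=\log\int_De^{\langle\xi,z(y)\rangle}dy$. At $\delta=0$ the law of $z$ is the product of $\nu$ and the uniform measure on $D'$. Hence, locally uniformly with all derivatives in $\xi$,

$$\partial_1\psi(\xi)=\mathbb E_{\xi_1}t+\delta\sum_j\frac{\lambda^{J-j}}{j+1}\,\partial_{\xi_1}\big(\xi_1\mathbb E_{\xi_1}\mathrm{He}_j\big)\,\mathsf L_{D'}c_j(\xi')+O(\delta^2).$$

Use the head with key $z$, value $z_1$ and query $(\lambda z_2,z_1,z_3,\dots,z_d)$. Its output $A$ is $\partial_1\psi$ evaluated at the query. Since $z_2=x_2$ and $z_1=\varphi(x_1)+O(\delta)$, formula (3) gives

$$A=\lambda x_2+\lambda^{2J+1}\tilde g+O(\lambda^{2J+2}).$$

By Lemma 9(b), we may replace $z_2$ by $z_2-A/\lambda$. Multiplication by $-\lambda^{-2J}$ gives $\tilde g+O(\lambda)$.

**Case 4: $m=2$ and $d=1$.** Write $D=(x_0-\ell,x_0+\ell)$ and $E=(-\ell,\ell)$. Polynomials in $\xi^2$ are dense in $C^{k+1}([\ell,3\ell])$. The proof of (L2), with even derivatives of a Dirac mass at $0$, gives a family $b$ in a finite-dimensional space of even functions in $C_c^\infty(E)$ such that

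$$\tilde g(x)=2\,\big(\xi\,\mathsf L_Eb(\xi)\big)'\Big|_{\xi=x-x_0+2\ell}$$

is as close to $g$ in $C^k$ as we wish.

For small $\rho>0$, the family $z(x)=x-x_0+\rho\,b(x-x_0)$ is reachable. With $\psi$ defined as in Case 3,

$$\psi(\xi)=\psi_0(\xi)+\rho\,\xi\,\mathsf L_Eb(\xi)+O(\rho^2),$$

where $\psi_0$ and $\mathsf L_Eb$ are even. Use two heads with key and value $z$, and with queries $\pm(z+2\ell)$. Their sum is

$$\psi'(z+2\ell)+\psi'(-z-2\ell)=\rho\,\tilde g+O(\rho^2).$$

Apply (2) with $S=0$, divide by $\rho$, and let $\rho\to0$. ∎

### A.4 Approximation in $L^{p'}$

*Proof of Theorem 4(ii).* Here $k=0$ and $n\ge r'$. If $n=1$, part (i) applies, so assume $n\ge2$. We use repeated folding, as in Telgarsky (2016).

Since $f$ is not affine, there is $b$ with $f'(b)f''(b)\ne0$. Locally uniformly in $z_1$,

$$z_1-\frac{f(b+\eta z_1)-f(b)}{\eta f'(b)}=-\eta\,\frac{f''(b)}{2f'(b)}\,z_1^2+O(\eta^2).$$

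Choose the sign of $\eta$ so that the leading coefficient is positive, rescale, and let $\eta\to0$. This shows that squaring the first coordinate preserves reachability. The Chebyshev polynomial $T_{2^j}$ is an iterate of $2z^2-1$. So, for all $j$ and $c$, the map

$$\Sigma(z)=\big(T_{2^j}(z_1-c-1),z_2,\dots,z_n\big)$$

preserves reachability. It has $2^j$ zeros $p_i$ in $\{z_1>c\}$, and $D\Sigma(p_i)$ is invertible at each.

Let $R$ bound $|g_u|$ on $\bar D$ for all $u$, and let $\varepsilon>0$. Choose $c\in I_D$ and disjoint closed cubes $C_1,\dots,C_N\subset D\cap\{x_1>c\}$, with centers $x^{(i)}$, that cover $D$ up to measure $\varepsilon$. Take them so small that every $g_u$ oscillates by at most $\varepsilon$ on each. Let $2^j\ge N$, and let $\rho>0$ be small.

We build a control supported in $\{z_1>c\}$ in three stages. First contract each $C_i\times\{0\}$ toward its center. Next move the centers to $p_1,\dots,p_N$ by an isotopy; this is possible because $n\ge2$. With a strong enough contraction, the $i$-th cube now lies within $\rho^2$ of $p_i$. Finally translate a neighborhood of $p_i$ by $\rho\,D\Sigma(p_i)^{-1}g_u(x^{(i)})$.

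By Proposition 15(a), the resulting family is reachable. Its image under $\rho^{-1}\Sigma$ equals $g_u(x^{(i)})+O(\rho)$ on $C_i$. Compose with a radial diffeomorphism that fixes the ball of radius $R+1$ and maps the bounded range of this family into the ball of radius $R+2$.

The error is at most $\varepsilon+O(\rho)$ on the cubes, and at most $2R+2$ on the remaining set of measure at most $\varepsilon$. It is therefore arbitrarily small in $L^{p'}$. ∎

## Appendix B. Proof of the Lower Bounds

For a bounded input $u$, let $\mu$ be the law of the lifted function. Induction over the layers shows that

$$\mathsf G(u)(x)=\Phi_\mu\big(W_{\rm in}(u(x),x)\big), \tag{5}$$

where $\Phi_\mu:\mathbb R^m\to\mathbb R^{r'}$ is smooth and depends on $u$ only through $\mu$. In each case below we bound the $L^1$ error from below by a positive constant independent of the network. This suffices, since $\mathcal Z$ embeds continuously in $L^1$.

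*Proof of Theorem 5.*

**Step 1: $m\ge r'+1$.** If $m\le r'$, the last normalization confines the output to an affine hyperplane of $\mathbb R^{r'}$. Consider the constant operator with value $z(x)=(x_1,x_1^2,\dots,x_1^{r'})$. Linear independence of the monomials gives

$$\inf_{|a|=1,\ b\in\mathbb R}\|\langle a,z\rangle-b\|_{L^1}>0,$$

so this operator cannot be approximated.

**Step 2: $m\ge d+r-1$.** Let $\mathcal K$ be the closure in $C^s$ of a ball in $C^{s+1}(\bar D;\mathbb R^r)$ centered at zero. It is compact in $\mathcal U$. We choose its radius large enough to contain the inputs constructed in this step, whose bounds do not depend on the network. Put

$$\mathsf G^\dagger(u)(x)=\big(|x|^2+\|u\|_{L^1}\big)e_1 .$$

We first record two obstructions.

(A) Suppose $(a,0)\in\ker W_{\rm in}$ with $|a|=1$. The constant inputs $a$ and $0$ then have the same output, so the error is at least $|D|^2/2$.

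(B) Suppose $\partial_b\mathsf G(u)_1=0$ for some input $u\in\mathcal K$ and unit vector $b$. For a fixed $\phi\in C_c^\infty(D)$ with integral one,

$$\int_D\big(\mathsf G^\dagger(u)-\mathsf G(u)\big)_1\,\partial_b^2\phi\,dx=2 .$$

This bounds the error from below independently of $b$.

Now suppose $m\le d+r-2$. Then $\ker W_{\rm in}$ contains a two-dimensional subspace $E$. If $E$ contains $(a,b)$ with $|a|\le|b|=1$, the input $u(x)=\langle b,x\rangle a$ has a lifting that is constant in the direction $b$. By (5), obstruction (B) applies.

In view of (A), we may therefore assume that every nonzero $(a,b)\in E$ satisfies $0<|b|<|a|$. By the singular value decomposition, $E$ is spanned by $(a_1,\sigma_1b_1)$ and $(a_2,\sigma_2b_2)$. Here $a_1,a_2$ are orthonormal, $b_1,b_2$ are orthonormal, and $0<\sigma_2\le\sigma_1<1$.

Fix a nonzero smooth bump $0\le\chi\le1$, radial about a point $x_0$ and supported in a ball inside $D$. Write $y_i=\langle x-x_0,b_i\rangle$. Let $T$ rotate $(y_1,y_2)$ through the angle $\sigma_2\chi(x)$ and fix the orthogonal coordinates. It acts as a rotation on each sphere about $x_0$, so it is a measure-preserving diffeomorphism of $D$. Define

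$$u(x)=\sum_{i=1}^2\sigma_i^{-1}\langle x-T(x),b_i\rangle\,a_i .$$

All derivatives of $x-T(x)$ are $O(\sigma_2)$, so $u$ is bounded in $C^{s+1}$ independently of $E$. Moreover,

$$\sigma_2\langle u,a_2\rangle=y_2\big(1-\cos(\sigma_2\chi)\big)-y_1\sin(\sigma_2\chi).$$

Averaging over the reflection $y_2\mapsto-y_2$ gives $\|u\|_{L^1}\ge\frac12\int|y_1|\chi\,dx=:c>0$. By radial symmetry, $c$ does not depend on $E$.

By construction, $(u(x),x)-(0,T(x))\in E$. The lifting of $u$ is therefore the lifting of $0$ composed with $T$, and the two have the same law. By (5), $\mathsf G(u)=\mathsf G(0)\circ T$, so these two outputs have the same integral. The integrals of $\mathsf G^\dagger(u)$ and $\mathsf G^\dagger(0)$ differ by at least $c|D|$. Hence the error is at least $c|D|/2$.

**Step 3: $m\ge d+r$ when $s'>s$.** Choose nonatomic probability measures $\nu_1,\dots,\nu_r$ with full support on an interval containing the first projection of $\bar D$. Take them singular with respect to each other and to Lebesgue measure; rescaled Bernoulli measures with distinct biases different from $1/2$ will do.

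Let $U_i$ be a $C^s$ function whose $s$-th derivative is the distribution function of $\nu_i$. Add $u^*(x)=(U_1(x_1),\dots,U_r(x_1))$ to $\mathcal K$, and keep the operator $\mathsf G^\dagger$ of Step 2.

Suppose $m<d+r$, and take a nonzero $(a,b)\in\ker W_{\rm in}$. By (A), we may assume $|b|=1$. By (5), the first output component for $u^*$ is

$$g(x)=\Phi(u^*(x),x),$$

where $\Phi$ is smooth and constant in the direction $(a,b)$.

On each segment in $D$ parallel to $e_1$, the function $\partial_1^sg$ is continuous and of bounded variation. By the chain rule for such functions, the singular part of its derivative is

$$\sum_i\partial_{u_i}\Phi(u^*(x),x)\,\nu_i .$$

If $\mathsf G(u^*)\in\mathcal Z$, then $g\in W^{s+1,1}$, so this measure vanishes on almost every segment. Mutual singularity, full support and continuity give $\nabla_u\Phi(u^*(x),x)=0$ throughout $D$. The chain rule now yields

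$$\partial_bg=\langle b,\nabla_x\Phi\rangle=-\langle a,\nabla_u\Phi\rangle=0,$$

and obstruction (B) applies. ∎

Steps 2 and 3 use only the representation (5), which justifies the claim about other architectures in Remark 7.

## Appendix C. Proof of the Theorem for Patched Architectures

*Proof of Theorem 8.* We use the space $\mathcal X=\prod_iC^k(\bar D_i;\mathbb R^n)$ with $k=s'$. For the FANO, $n=m-1$. For the ViTNO, $n=m-2$, and one further coordinate will hold a patch label. In both cases $n-d\ge\max(r,r')$. The treatment of normalization and feed-forward maps in Lemma 9 is unchanged.

Let $\mathsf S_Nu$ be the Fourier truncation of $u$ on each patch. Patchwise Fourier coefficients separate the points of $\mathcal K$. By the Stone–Weierstrass theorem, we may therefore assume that the polynomial family $g_u$ depends only on $\mathsf S_Nu$, for some $N$. We claim that the following two properties suffice.

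**(P1)** The maps $v\mapsto v+tM(v)$ preserve reachability, for a weight $\omega$ that is a nonzero constant on each patch.

**(P2)** For every $\eta>0$, the family $(x,\eta\mathsf Eu)$ is reachable. Here $\mathsf E$ is linear, and $\mathsf Eu$ is a patchwise trigonometric polynomial that determines $\mathsf S_Nu$.

The proofs of Lemmas 11–13 use neither the sign nor the total mass of $\omega$. They hold here with the law replaced by the image of the signed measure $\omega\,dx$. For a state $(x,w(x))$, this measure on a half-space $\{z_1<c\}$ or $\{z_1>c\}$ determines $w$ on the corresponding part of $D$, by testing against $\phi(x)w_j$.

Choose $c_1$ in the proof of Proposition 15 so that $\{x_1<c_1\}$ meets every patch. The measure on $\{z_1<c_1\}$ then determines $\mathsf Eu$, by analyticity on each patch, and hence determines $g_u$. The two isotopies in that proof, with $a=0$ and $w=g$, show that $(x,g_u)$ is reachable. This proves the claim.

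To verify (P1) and (P2), choose a linear functional taking distinct values $\vartheta_1,\dots,\vartheta_P$ at the patch centers. Each label $\vartheta_i$ is a linear function of the zeroth Fourier coefficient of $x$ on $D_i$.

**(i)** Taking $\mathsf Q=\mathsf K=0$ and only the zeroth mode in $\mathsf V$ gives (P1), with $\omega=1/|D|$.

For (P2), use an injective lifting, scores $\vartheta_i\vartheta_j$, and values $(\mathsf S_Nu)_j$. Remove $u$ from the skip connection by the choice of $W_1$, as in Lemma 10. This gives

$$(\mathsf Eu)_i=\frac{\sum_je^{\vartheta_i\vartheta_j}(\mathsf S_Nu)_j}{\sum_je^{\vartheta_i\vartheta_j}} .$$

A nontrivial combination of $P$ distinct real exponentials has at most $P-1$ real zeros. The matrix $(e^{\vartheta_i\vartheta_j})$ is therefore invertible, so $\mathsf Eu$ determines $\mathsf S_Nu$.

**(ii)** Here $k=0$, and we call $v$ reachable if $(\vartheta,v)$ is reachable, where $\vartheta=\vartheta_i$ on $D_i$. At first we allow an idealized lifting that produces $\tau\iota(\vartheta,x,\eta\mathsf S_Nu)$. A first layer with zero attention and zero feed-forward map gives (P2), with $\mathsf E=\mathsf S_N$, as $\tau\to0$.

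For (P1), let $\bar v_j$ be the mean of the first component of $v$ over $D_j$. A constant query is available as in Lemma 9, so we can use the scores $\kappa\vartheta_j+\rho\bar v_j$. Let $\pi_j$ be the probability weights proportional to $e^{\kappa\vartheta_j}$, and put $\bar\vartheta=\sum_j\pi_j\vartheta_j$. Since $P\ge2$, the number $\bar\vartheta$ is strictly increasing in $\kappa$. Choose $\kappa$ so that $\bar\vartheta$ differs from every label.

With values $t\rho^{-1}(\vartheta_j-\bar\vartheta)e_1$, the attention output is

$$t\sum_j\pi_j(\vartheta_j-\bar\vartheta)\,\bar v_j\,e_1+O(\rho),$$

uniformly on bounded sets. Letting $\rho\to0$ gives (P1), with $\omega=\pi_j(\vartheta_j-\bar\vartheta)/|D_j|$ on $D_j$.

We thus obtain a network with idealized lifting that approximates $g$ uniformly. Fix its layers, and replace $x$ in the lifting by its Fejér means on each patch. The lifting is now a Fourier multiplier. The Fejér means are uniformly bounded and converge to $x$ in $L^1$. Every layer is Lipschitz in $L^1$ on sets bounded in $L^\infty$, and the last normalization bounds the outputs. Hence the outputs converge in $L^{p'}$, uniformly on $\mathcal K$.

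**(iii)** On each patch, the lifted function is a trigonometric polynomial, so it is continuous on the reference torus. Pointwise maps preserve this property. So does patched attention, which takes linear combinations of patches with coefficients independent of the position within the patch. The output therefore has equal limits at corresponding points of opposite faces of a patch. The function $x_1$ differs by $\ell$ between two such faces, which gives the bound. ∎
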